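\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prob}{Problem}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}_2}
\newcommand{\col}{\mathrm{col}}
\newcommand{\ju}{\mathrm{j}}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of Adaptive Consensus and Frequency Estimation
over Undirected Networks with an Uncertain Sinusoidal Leader}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of a theorem of Wang and Meng on
simultaneous leader-following consensus and parameter estimation. The
leader is a sum of a known number of sinusoids with nonzero amplitudes
and distinct unknown frequencies below a known bound. The followers are
chains of integrators on a fixed undirected graph, each reachable from
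the leader. When the coupling gain exceeds an explicit threshold, every
follower tracks the leader and recovers its frequencies, from any
initial condition. The proof shows that the parameter error, in
coordinates that rotate with the leader, is part of the state of a
stable linear time-invariant system with a square integrable input. It
needs no Riccati inequality, no use of Barbalat's lemma and no result on
persistent excitation. The observer and the controller are unchanged,
and the threshold is never larger than the original one.
\end{abstract}

\begin{IEEEkeywords}
Adaptive observer, consensus, frequency estimation, multi-agent systems,
uncertain leader.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{L}{eader-following} consensus is often achieved by giving
each follower an observer of the leader. The distributed observer of
\cite{su} does this when the system matrix of the leader is known. For a
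sinusoidal leader, that means knowing the frequencies.

When no follower knows the frequencies, they have to be estimated over
the network. Wang and Huang \cite{wh} did so with an observer that
exchanges estimates of the full leader state, and Wang, Zhang and Chen
\cite{wzc} treated an observer of this type on directed graphs. Building
on the single-agent estimator of Marino and Tomei \cite{mt}, Wang and
Meng \cite{wm} designed an observer that exchanges only a scalar output
estimate. Their main result, \cite[Theorem~2]{wm}, states that both the
tracking errors and the frequency errors converge to
zero.\footnote{Theorem and equation numbers refer to the arXiv version
\cite{wm}. For the journal version \cite{wmj}, see
Remark~\ref{rem:gain}.}

The proof in \cite{wm} starts from the filtered transformation of
\cite{mt}, builds a Lyapunov function from two Riccati inequalities per
follower, and applies Barbalat's lemma twice. It then imports four
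results on persistent excitation: a rich input produces it \cite{sb}, a
map of full row rank preserves it \cite{is}, a vanishing perturbation
preserves it \cite{wh}, and it forces the parameter error to converge
\cite{ch}. The analyses in \cite{wh,wzc} also pass through persistent
excitation. Another route, taken in \cite{dmi} for a related observer of
a single plant, is to study the limit sets of the nonlinear error
system.

Our purpose is to prove \cite[Theorem~2]{wm}, under its own hypotheses,
by linear time-invariant arguments and one energy estimate. We write the
output error equation with a free parameter vector and use it twice. At
the true parameter, it shows that the output error is square integrable.
At the current estimate, it shows that the output error and the
modulated parameter error obey a linear system with a constant Hurwitz
matrix. Parameter convergence, state estimation and tracking then follow
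from one fact: a Hurwitz system driven by a square integrable input has
a square integrable state that tends to zero.

The ingredients have precedents. The energy function has the form used
in \cite{wh} and is that of \cite{wm} without its filter terms. The gain
estimate is standard in input-output stability \cite{dv}. Modulating
adaptive parameters to obtain a time-invariant system is known from
adaptive cancellation of sinusoids of known frequency \cite{glover,bsk},
and output injection is a classical device in proofs of parameter
convergence \cite{anderson,sb}. The final state estimation and tracking
steps follow \cite{wm}. What this note adds is the reduction of the
nonlinear network observer to a constant Hurwitz system, which replaces
the excitation analysis. The same proof gives a gain threshold no larger
than that of \cite{wm}, and exponential convergence along each solution.

Section~\ref{sec:prob} states the problem, and Section~\ref{sec:design}
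recalls the design of \cite{wm}. The proof is in
Section~\ref{sec:proof}. Section~\ref{sec:ex} compares the two gain
thresholds on an example, and Section~\ref{sec:end} concludes.

\emph{Notation:} $|\cdot|$ is the Euclidean norm and $\ju=\sqrt{-1}$.
The space of square integrable real or complex vector functions on
$[0,\infty)$ is $\LL$, and $\|h\|_\tau=(\int_0^\tau|h|^2dt)^{1/2}$. For
a stable transfer function with one input,
$\|G\|_\infty=\sup_{\omega\in\R}|G(\ju\omega)|$.

\section{Problem Formulation}\label{sec:prob}

The assumptions of this section are those of \cite{wm} and hold
throughout.

\subsection{Multi-agent Network}

Nodes $1,\dots,N$ of a fixed graph are followers, and node $N+1$ is the
leader. Follower $i$ receives information from the nodes in
$\bar{\mathcal N}_i$. Links between followers are undirected, and every
follower is reachable from the leader. Let $H$ be the block of the
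Laplacian indexed by the followers. The form $q^THq$ is the sum of
$(q_i-q_j)^2$ over the links between followers and of $q_i^2$ over the
followers that hear the leader. Hence the symmetric matrix $H$ has
smallest eigenvalue $\lambda_1>0$.

\subsection{Leader Dynamics}

The leader produces the signal
\begin{equation}\label{leader}
y(t)=\sum_{k=1}^l\varphi_k\sin(\omega_kt+\psi_k),
\qquad 0<\omega_k<\bar\omega,
\end{equation}
of which only $l$ and $\bar\omega$ are known. It is sufficiently rich of
order $2l$, which means that the $\omega_k$ are distinct and the
$\varphi_k$ are nonzero. We label the frequencies in increasing order.
In complex form,
\begin{equation}\label{modes}
y(t)=\sum_{\sigma\in\Omega}c_\sigma e^{\sigma t},\qquad
\Omega=\{\pm\ju\omega_1,\dots,\pm\ju\omega_l\},
\end{equation}
where $\Omega$ has $2l$ elements and every $c_\sigma$ is nonzero.

\subsection{Follower Dynamics}

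Follower $i$ has state $x_i=\col(x_{i,1},\dots,x_{i,r})$ and obeys
\begin{equation}\label{follower}
\dot x_{i,m}=x_{i,m+1}\ \ (m<r),\quad \dot x_{i,r}=u_i,\quad
y_i=x_{i,1}.
\end{equation}

\subsection{Objective}

\begin{prob}\label{prob}
Find distributed controls $u_i$ and estimates $\hat\omega_{i,k}$ such
that, from every initial condition, each $x_i$ is bounded and
\[
y_i(t)-y(t)\to0,\qquad \hat\omega_{i,k}(t)\to\omega_k
\]
as $t\to\infty$, for $i=1,\dots,N$ and $k=1,\dots,l$.
\end{prob}

\section{Distributed Adaptive Control Design}\label{sec:design}

The observer and the controller below are those of \cite{wm}. For
$\vartheta\in\R^l$, put
\[
p(s,\vartheta)=s^{2l}+\sum_{k=1}^l\vartheta_ks^{2l-2k}.
\]
The true parameter $\theta$ is defined by
$p(s,\theta)=\prod_k(s^2+\omega_k^2)$. Thus $p(\sigma,\theta)=0$ for
$\sigma\in\Omega$. Since
$0<\theta_k\le\binom lk\bar\omega^{2k}$,
\[
|\theta|\le\bar\theta:=
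\Big(\sum\nolimits_{k=1}^l\tbinom lk^2\bar\omega^{4k}\Big)^{1/2}.
\]

Let $E_1,\dots,E_{2l}$ be the standard basis of $\R^{2l}$, let
$C=E_1^T$, and set
\[
M=\begin{bmatrix}0&I_{2l-1}\\0&0\end{bmatrix},\qquad
g(\vartheta)=M-\sum_{k=1}^l\vartheta_kE_{2k}C.
\]
Define $v_1=y$, $v_{2k}=\dot v_{2k-1}$ and
$v_{2k+1}=\dot v_{2k}+\theta_ky$ for $k=1,\dots,l$. Then
$v_{2l+1}=p(d/dt,\theta)y=0$, so the bounded signal
$v=\col(v_1,\dots,v_{2l})$ satisfies
\begin{equation}\label{virtual}
\dot v=g(\theta)v,\qquad y=Cv.
\end{equation}

\subsection{Distributed Adaptive Observer}

Follower $i$ selects a real Hurwitz polynomial
\[
d_i(s)=s^{2l-1}+a_{i,1}s^{2l-2}+\dots+a_{i,2l-1}.
\]
In particular, $a_{i,1}>0$. Let $A_i$ be its companion matrix, with
first column $-\col(a_{i,1},\dots,a_{i,2l-1})$, ones on the
superdiagonal and zeros elsewhere. Let $B_i\in\R^{2l-1}$ have $m$th
entry $a_{i,m+1}-a_{i,m}a_{i,1}$, where $a_{i,2l}=0$. Let
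$E=\col(1,0,\dots,0)\in\R^{2l-1}$, and define
$F\in\R^{l\times(2l-1)}$ by $Fw=-\col(w_1,w_3,\dots,w_{2l-1})$. The
observer is
\begin{subequations}\label{obs}
\begin{align}
\dot{\hat\eta}_i&=A_i\hat\eta_i+B_i\hat y_i,\qquad
\dot{\hat\chi}_i=A_i^T\hat\chi_i+E\hat y_i,\label{obsf}\\
\dot{\hat\theta}_i&=\kappa F\hat\chi_iz_i,\label{obst}\\
\dot{\hat y}_i&=a_{i,1}\hat y_i+E^T\hat\eta_i
+\hat\theta_i^TF\hat\chi_i+\mu z_i,\label{obsy}
\end{align}
\end{subequations}
where $z_i=\sum_{j\in\bar{\mathcal N}_i}(\hat y_j-\hat y_i)$ and
$\hat y_{N+1}=y$.

As frequency estimates
$\hat\omega_{i,1}\le\dots\le\hat\omega_{i,l}$ we take the numbers
$\sqrt{|\lambda|}$, where $\lambda$ runs over the roots of
$\lambda^l+\sum_k\hat\theta_{i,k}\lambda^{l-k}$, with multiplicity. They
are continuous in $\hat\theta_i$ and equal $\omega_1,\dots,\omega_l$ at
$\hat\theta_i=\theta$. Near $\theta$, this is the inversion used in
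\cite{wm}, up to labeling.

To state the gain condition, let $\bar a=\max_ia_{i,1}$ and
\begin{align*}
\bar\gamma_1&=\max_i\|E^T(sI-A_i)^{-1}B_i\|_\infty,\\
\bar\gamma_2&=\max_i\|F(sI-A_i^T)^{-1}E\|_\infty.
\end{align*}
We require
\begin{equation}\label{gain}
\kappa>0,\qquad \mu>\frac{\gamma}{\lambda_1},\qquad
\gamma:=\bar a+\bar\gamma_1+\bar\theta\bar\gamma_2.
\end{equation}

\begin{rem}\label{rem:compare}
The hypothesis of \cite[Theorem~2]{wm} is $\kappa>0$ and
\begin{equation}\label{oldgain}
\mu>\frac{2\bar a\lambda_1+(1+\bar\theta^2)\lambda_1^2
+\bar\gamma_1^2+\bar\gamma_2^2}{2\lambda_1^2};
\end{equation}
see \cite[(13)]{wm}, where $\bar\theta^2$ is called $\pi$. This implies
\eqref{gain}, because the right side of \eqref{oldgain} equals
\[
\frac{\gamma}{\lambda_1}+
\frac{(\lambda_1-\bar\gamma_1)^2+(\bar\theta\lambda_1-\bar\gamma_2)^2}
{2\lambda_1^2}.
\]
\end{rem}

\subsection{Distributed Observer Based Controller}

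Take $L_i$ with $M-L_iC$ Hurwitz, and a real Hurwitz polynomial
$\sum_{m=1}^{r+1}\alpha_ms^{m-1}$ with $\alpha_{r+1}=1$. With
$f_m(v,\vartheta)=Cg(\vartheta)^{m-1}v$, the controller is
\begin{subequations}\label{ctrl}
\begin{align}
\dot{\hat v}_i&=M\hat v_i-L_i(C\hat v_i-\hat y_i)
-\sum_{k=1}^l\hat\theta_{i,k}E_{2k}\hat y_i,\label{ctrlv}\\
u_i&=\sum_{m=1}^{r+1}\alpha_mf_m(\hat v_i,\hat\theta_i)
-\sum_{m=1}^r\alpha_mx_{i,m}.\label{ctrlu}
\end{align}
\end{subequations}

\section{Solvability Analysis}\label{sec:proof}

Convergence will come from the following standard fact.

\begin{lem}\label{lem:lin}
Let $S$ be a real or complex Hurwitz matrix, and let $\xi$ be
continuously differentiable on $[0,\infty)$. If
$h=\dot\xi-S\xi\in\LL$, then $\xi\in\LL$ and $\xi(t)\to0$.
\end{lem}

\begin{proof}
The function $\xi$ is $e^{St}\xi(0)$ plus the convolution of $h$ with
the integrable kernel $e^{St}$. So $\xi\in\LL$, and then
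$\dot\xi\in\LL$. Thus $|\xi|^2$ has an integrable derivative, hence a
limit, and the limit must be zero.
\end{proof}

\subsection{Output Estimation Error Analysis}

The steady-state responses of the filters \eqref{obsf} to $y$ are the
real bounded signals
\begin{align*}
\eta_i&=\sum_{\sigma\in\Omega}(\sigma I-A_i)^{-1}B_i\,
c_\sigma e^{\sigma t},\\
\chi_i&=\sum_{\sigma\in\Omega}(\sigma I-A_i^T)^{-1}E\,
c_\sigma e^{\sigma t}.
\end{align*}
Put $\tilde y_i=\hat y_i-y$, $\tilde\eta_i=\hat\eta_i-\eta_i$,
$\tilde\chi_i=\hat\chi_i-\chi_i$ and
$\tilde\theta_i=\hat\theta_i-\theta$. Let $\tilde y$, $\tilde\theta$ and
$z$ be the vectors stacked over $i$. Then $z=-H\tilde y$ and
\begin{equation}\label{filt}
\dot{\tilde\eta}_i=A_i\tilde\eta_i+B_i\tilde y_i,\qquad
\dot{\tilde\chi}_i=A_i^T\tilde\chi_i+E\tilde y_i.
\end{equation}

\begin{lem}\label{lem:id}
Along a solution of \eqref{obs}, at each time and for each
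$\vartheta\in\R^l$,
\begin{align}
\dot{\tilde y}_i={}&a_{i,1}\tilde y_i+E^T\tilde\eta_i
+\vartheta^TF\tilde\chi_i+\mu z_i\notag\\
&+(\hat\theta_i-\vartheta)^TF\hat\chi_i
-\sum_{\sigma\in\Omega}\frac{p(\sigma,\vartheta)}{d_i(\sigma)}
c_\sigma e^{\sigma t}.\label{key}
\end{align}
\end{lem}

\begin{proof}
For $w=\col(s^{2l-2},\dots,s,1)$, the definitions give
\begin{align*}
(sI-A_i^T)w&=d_i(s)E,\\
B_i^Tw&=(s-a_{i,1})d_i(s)-s^{2l},\\
\vartheta^TFw&=s^{2l}-p(s,\vartheta).
\end{align*}
By the first line, $(sI-A_i^T)^{-1}E=w/d_i(s)$. By the other two,
\begin{align}
&a_{i,1}+E^T(sI-A_i)^{-1}B_i+\vartheta^TF(sI-A_i^T)^{-1}E\notag\\
&\qquad=a_{i,1}+\frac{B_i^Tw+\vartheta^TFw}{d_i(s)}
=s-\frac{p(s,\vartheta)}{d_i(s)}.\label{tf}
\end{align}
Set $s=\sigma$, multiply by $c_\sigma e^{\sigma t}$ and sum over
$\Omega$ to get
\[
\dot y=a_{i,1}y+E^T\eta_i+\vartheta^TF\chi_i
+\sum_{\sigma\in\Omega}\frac{p(\sigma,\vartheta)}{d_i(\sigma)}
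c_\sigma e^{\sigma t}.
\]
Subtracting this from \eqref{obsy} gives \eqref{key}.
\end{proof}

In the second line of \eqref{key}, the choice $\vartheta=\theta$ removes
the sum, and the choice $\vartheta=\hat\theta_i(t)$ removes the other
term. We use them in this order.

\begin{lem}\label{lem:energy}
Under \eqref{gain}, every solution of \eqref{obs} exists and is bounded
on $[0,\infty)$, and $z_i$, $\tilde y_i$, $\tilde\eta_i$, $\tilde\chi_i$
and $\dot{\hat\theta}_i$ belong to $\LL$.
\end{lem}

\begin{proof}
Let $\Delta=\col(\Delta_1,\dots,\Delta_N)$, where
$\Delta_i=a_{i,1}\tilde y_i+E^T\tilde\eta_i+\theta^TF\tilde\chi_i$. With
$\vartheta=\theta$, \eqref{key} reads
\begin{equation}\label{erry}
\dot{\tilde y}_i=\Delta_i+\mu z_i+\tilde\theta_i^TF\hat\chi_i.
\end{equation}
For $V=\frac12\tilde y^TH\tilde y+\frac1{2\kappa}|\tilde\theta|^2$,
equations \eqref{obst} and \eqref{erry} give
\begin{equation}\label{Vdot}
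\dot V=-z^T\dot{\tilde y}+\sum_iz_i\tilde\theta_i^TF\hat\chi_i
=-\mu|z|^2-z^T\Delta.
\end{equation}

By \eqref{filt}, $\Delta_i$ is the output of a stable linear system with
input $\tilde y_i$. Its transfer function is the left side of \eqref{tf}
at $\vartheta=\theta$, which has modulus at most $\gamma$ on the
imaginary axis. Let $\tau$ lie in the maximal interval of existence.
Plancherel's theorem, applied to the input cut off at time $\tau$,
yields
\[
\|\Delta\|_\tau\le b+\gamma\|\tilde y\|_\tau
\le b+\frac{\gamma}{\lambda_1}\|z\|_\tau .
\]
Here $b$ is the $\LL$ norm of the free response, so it does not depend
on $\tau$. Integrating \eqref{Vdot} and using the Cauchy--Schwarz
inequality, we obtain
\begin{equation}\label{energy}
V(\tau)+\Big(\mu-\frac{\gamma}{\lambda_1}\Big)\|z\|_\tau^2
\le V(0)+b\|z\|_\tau.
\end{equation}
By \eqref{gain}, this bounds $\|z\|_\tau$ and $V(\tau)$ independently of
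$\tau$. So $\hat y_i$ and $\hat\theta_i$ are bounded, and so are the
states of the stable filters \eqref{obsf}. The solution therefore exists
for all time, and $z$ and $\tilde y=-H^{-1}z$ are in $\LL$. Finally,
$\tilde\eta_i,\tilde\chi_i\in\LL$ by \eqref{filt} and
Lemma~\ref{lem:lin}, and $\dot{\hat\theta}_i\in\LL$ by \eqref{obst}.
\end{proof}

\subsection{Parameter Estimation Error Analysis}

From here on, each follower is treated separately.

\begin{thm}\label{thm:par}
Under the assumptions of Section~\ref{sec:prob} and the gain condition
\eqref{gain}, along every solution of \eqref{obs} the errors
$\tilde y_i$ and $\tilde\theta_i$ belong to $\LL$ and tend to zero.
\end{thm}

\begin{proof}
Fix $i$, and let $\zeta\in\mathbb C^{2l}$ have the entries
\[
\zeta_\sigma(t)=-\frac{p(\sigma,\hat\theta_i(t))}{d_i(\sigma)}
c_\sigma e^{\sigma t},\qquad\sigma\in\Omega.
\]
Then
\begin{equation}\label{rot}
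\dot{\tilde y}_i-\sum_{\sigma\in\Omega}\zeta_\sigma\in\LL,\qquad
\dot\zeta_\sigma-\sigma\zeta_\sigma\in\LL.
\end{equation}
The first relation follows from \eqref{key} with
$\vartheta=\hat\theta_i(t)$ and Lemma~\ref{lem:energy}. The second holds
because $p$ is affine in $\vartheta$, $\dot{\hat\theta}_i\in\LL$ and
$|e^{\sigma t}|=1$.

Since $\tilde y_i\in\LL$, we may add $\tilde y_i$ to every expression in
\eqref{rot}. For $\xi=\col(\tilde y_i,\zeta)$, this gives
\[
\dot\xi-S\xi\in\LL,\qquad
S=\begin{bmatrix}-1&\mathbf 1^T\\-\mathbf 1&\Lambda\end{bmatrix},
\]
where $\Lambda=\mathrm{diag}(\sigma)_{\sigma\in\Omega}$ and $\mathbf 1$
is the vector of ones.

The matrix $S$ is Hurwitz. Indeed, let $q=\col(q_0,q')$ be a unit
eigenvector with eigenvalue $\lambda$. As
$S+S^*=\mathrm{diag}(-2,0,\dots,0)$, we have
$\mathrm{Re}\,\lambda=-|q_0|^2$. If $q_0=0$, then
$\Lambda q'=\lambda q'$ and $\mathbf 1^Tq'=0$. The diagonal entries of
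$\Lambda$ are distinct, so the first equation forces $q'$ to have
exactly one nonzero entry. This contradicts the second.

By Lemma~\ref{lem:lin}, $\xi$ is in $\LL$ and tends to zero. Since every
$c_\sigma$ is nonzero, the same is true of
\[
p(\ju\omega_k,\hat\theta_i)
=\sum_{m=1}^l(-\omega_k^2)^{l-m}\,\tilde\theta_{i,m},
\qquad k=1,\dots,l,
\]
where we used $p(\ju\omega_k,\theta)=0$. The coefficients form a
Vandermonde matrix with the distinct nodes $-\omega_k^2$. Inverting it
proves the claim for $\tilde\theta_i$.
\end{proof}

\subsection{State Estimation Error Analysis}

By \eqref{virtual} and \eqref{ctrlv}, the error $\tilde v_i=\hat v_i-v$
satisfies
\begin{align}
&\dot{\tilde v}_i-(M-L_iC)\tilde v_i\notag\\
&\qquad=L_i\tilde y_i-\sum_{k=1}^lE_{2k}
(\hat\theta_{i,k}\tilde y_i+\tilde\theta_{i,k}y).\label{errv}
\end{align}
Under \eqref{gain}, the right side is in $\LL$ by Theorem~\ref{thm:par}.
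So $\tilde v_i\in\LL$ and $\tilde v_i\to0$ by Lemma~\ref{lem:lin}.

\subsection{Output Consensus Analysis}

By Remark~\ref{rem:compare}, the next statement contains
\cite[Theorem~2]{wm}.

\begin{thm}\label{thm:main}
Let the network, the leader and the followers be as in
Section~\ref{sec:prob}, and let $\kappa$ and $\mu$ satisfy \eqref{gain}.
Then the observer \eqref{obs} and the controller \eqref{ctrl} solve
Problem~\ref{prob}, for all initial values of $x_i$, $\hat\eta_i$,
$\hat\chi_i$, $\hat\theta_i$, $\hat y_i$ and $\hat v_i$.
\end{thm}

\begin{proof}
Theorem~\ref{thm:par} gives $\hat\theta_i\to\theta$, and hence
$\hat\omega_{i,k}\to\omega_k$. Put
$\bar x_i=x_i-\col(y,\dot y,\dots,y^{(r-1)})$. By \eqref{virtual},
$y^{(m-1)}=f_m(v,\theta)$. So \eqref{follower} and \eqref{ctrlu} give
\begin{equation}\label{errx}
\dot{\bar x}_i-\Phi\bar x_i=D\sum_{m=1}^{r+1}\alpha_m
\big(f_m(\hat v_i,\hat\theta_i)-f_m(v,\theta)\big),
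\end{equation}
where $D=\col(0,\dots,0,1)$ and $\Phi$ is the Hurwitz companion matrix
with last row $-(\alpha_1,\dots,\alpha_r)$. The $f_m$ are polynomials
and their arguments are bounded. The right side of \eqref{errx} is
therefore bounded by a constant times $|\tilde v_i|+|\tilde\theta_i|$,
and so lies in $\LL$. Lemma~\ref{lem:lin} gives $\bar x_i\to0$. Hence
$x_i$ is bounded and $y_i-y\to0$.
\end{proof}

This completes the proof of the main result. We record two by-products.
The first uses the familiar passage from square integrability to
exponential decay; compare \cite{datko}.

\begin{cor}
Under the hypotheses of Theorem~\ref{thm:main}, let $X$ collect the
errors $\tilde y_i$, $\tilde\eta_i$, $\tilde\chi_i$, $\tilde\theta_i$,
$\tilde v_i$ and $\bar x_i$ of all followers. Along each solution, $X$
decays exponentially, with constants that may depend on the solution.
\end{cor}

\begin{proof}
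Fix a solution, which we know to be bounded. Write $K$ for positive
constants independent of $t$, and $\|\cdot\|$ for the $\LL$ norm on
$[t,\infty)$. Start the estimates above at time $t$. Then
$V(t)\le K|X(t)|^2$ and $b\le K|X(t)|$, so \eqref{energy} gives
$\|z\|\le K|X(t)|$. Each later step either bounds a signal pointwise by
a constant times signals already estimated, or applies
Lemma~\ref{lem:lin} with $|\xi(t)|\le K|X(t)|$. The proof of that lemma
gives $\|\xi\|\le K(|\xi(t)|+\|h\|)$. Hence
\[
J(t):=\int_t^\infty|X|^2\le K|X(t)|^2=-K\dot J(t),
\]
so $J$ decays exponentially. Equations \eqref{obst}, \eqref{filt},
\eqref{erry}, \eqref{errv} and \eqref{errx} give $|\dot X|\le K|X|$.
Therefore $|X(t)|^2\le2\int_t^\infty|X||\dot X|\le2KJ(t)$.
\end{proof}

\begin{rem}\label{rem:gain}
Theorems~\ref{thm:par} and~\ref{thm:main} also hold, for any $\kappa>0$,
if $\mu$ in \eqref{obsy} is replaced by a local adaptive gain $\mu_i$
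with $\dot\mu_i=z_i^2$, a device familiar from \cite{li}. The design
then uses neither $\lambda_1$ nor $\bar\omega$. To see this, fix a
constant $\mu>\gamma/\lambda_1$ and add $\frac12\sum_i(\mu_i-\mu)^2$ to
$V$. Again $\dot V=-\mu|z|^2-z^T\Delta$, so \eqref{energy} holds,
$\mu_i$ is bounded and $\mu_iz_i\in\LL$. Nothing else changes. The
abstract of \cite{wmj} also describes an observer that needs no global
information. We have not compared the two designs and claim no novelty
for this variant.
\end{rem}

\section{Numerical Example}\label{sec:ex}

For the example with five followers and two frequencies in
\cite[Section~V]{wm}, the reported constants are $\lambda_1=0.5188$,
$\bar a=2.5$, $\bar\gamma_1=2.7039$, $\bar\gamma_2=1.3219$ and
$\bar\theta^2=45.8789$. With these values, the threshold for $\mu$ is
about $45.09$ in \eqref{oldgain} and about $27.29$ in \eqref{gain}.
Neither threshold is claimed to be necessary. Simulations of the closed
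loop are given in \cite{wm}.

\section{Conclusions}\label{sec:end}

We have reproved the consensus and frequency estimation theorem of
\cite{wm} for the same design and under the same assumptions on the
leader and the network. The graph and the coupling gain are handled by
one energy inequality. The richness of the leader is used only in
Theorem~\ref{thm:par}: it makes a constant matrix Hurwitz, and it makes
the change from $\tilde\theta_i$ to the rotating coordinates $\zeta$
injective.

\begin{thebibliography}{17}

\bibitem{su}
Y.~Su and J.~Huang, ``Cooperative output regulation of linear
multi-agent systems,'' \emph{IEEE Trans. Autom. Control}, vol.~57,
no.~4, pp.~1062--1066, 2012.

\bibitem{wh}
S.~Wang and J.~Huang, ``Adaptive leader-following consensus for multiple
Euler--Lagrange systems with an uncertain leader system,'' \emph{IEEE
Trans. Neural Netw. Learn. Syst.}, vol.~30, no.~7, pp.~2188--2196, 2019.

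\bibitem{wzc}
S.~Wang, H.~Zhang, and Z.~Chen, ``Adaptive cooperative tracking and
parameter estimation of an uncertain leader over general directed
graphs,'' arXiv:2003.10622, 2020.

\bibitem{mt}
R.~Marino and P.~Tomei, ``Global estimation of $n$ unknown
frequencies,'' \emph{IEEE Trans. Autom. Control}, vol.~47, no.~8,
pp.~1324--1328, 2002.

\bibitem{wm}
S.~Wang and X.~Meng, ``Adaptive consensus and parameter estimation of
multi-agent systems with an uncertain leader,'' arXiv:2002.03088, 2020.

\bibitem{wmj}
S.~Wang and X.~Meng, ``Adaptive consensus and parameter estimation of
multiagent systems with an uncertain leader,'' \emph{IEEE Trans. Autom.
Control}, vol.~66, pp.~4393--4400, 2021.

\bibitem{sb}
S.~Sastry and M.~Bodson, \emph{Adaptive Control: Stability, Convergence
and Robustness}. Prentice-Hall, 1989.

\bibitem{is}
P.~A. Ioannou and J.~Sun, \emph{Robust Adaptive Control}. Prentice-Hall,
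1996.

\bibitem{ch}
Z.~Chen and J.~Huang, \emph{Stabilization and Regulation of Nonlinear
Systems}. Springer, 2015.

\bibitem{dmi}
F.~Delli Priscoli, L.~Marconi, and A.~Isidori, ``Adaptive observers as
nonlinear internal models,'' arXiv:math/0406595, 2004.

\bibitem{dv}
C.~A. Desoer and M.~Vidyasagar, \emph{Feedback Systems: Input-Output
Properties}. Academic Press, 1975.

\bibitem{glover}
J.~R. Glover, ``Adaptive noise canceling applied to sinusoidal
interferences,'' \emph{IEEE Trans. Acoust., Speech, Signal Process.},
vol.~25, no.~6, pp.~484--491, 1977.

\bibitem{bsk}
M.~Bodson, A.~Sacks, and P.~Khosla, ``Harmonic generation in adaptive
feedforward cancellation schemes,'' \emph{IEEE Trans. Autom. Control},
vol.~39, no.~9, pp.~1939--1944, 1994.

\bibitem{anderson}
B.~D.~O. Anderson, ``Exponential stability of linear equations arising
in adaptive identification,'' \emph{IEEE Trans. Autom. Control},
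vol.~22, no.~1, pp.~83--88, 1977.

\bibitem{datko}
R.~Datko, ``Uniform asymptotic stability of evolutionary processes in a
Banach space,'' \emph{SIAM J. Math. Anal.}, vol.~3, no.~3,
pp.~428--445, 1972.

\bibitem{li}
Z.~Li, W.~Ren, X.~Liu, and L.~Xie, ``Distributed consensus of linear
multi-agent systems with adaptive dynamic protocols,''
\emph{Automatica}, vol.~49, no.~7, pp.~1986--1995, 2013.

\end{thebibliography}

\end{document}
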